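# WASSERSTEIN DISTRIBUTIONALLY ROBUST OPTIMIZATION: OPTIMAL RISK FROM A SUBLINEAR NUMBER OF BEST RESPONSES

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Wasserstein distributionally robust optimization (DRO) with a non-convex loss can be treated as a game between a distribution, a stochastic model and a Lagrange multiplier. The existing analysis of this game uses $O(n^2)$ best responses of the distribution player to reach an excess risk of order $1/\sqrt n$. In this paper, we show that $O(n^{d/(d+2)}\log^3 n)$ best responses suffice when the loss is bounded and Lipschitz in a $d$-dimensional parameter. The resulting excess risk is minimax optimal, and the number of best responses is optimal up to the logarithmic factor. Neither bound depends on the level of robustness or on the instance space. For computing a $\mu$-approximate equilibrium of the normalized game, we determine the complexity up to absolute constants: it is $d\,\mu^{-2d/(d+2)}$.

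## 1 INTRODUCTION

A model is often used on data that differ from those it was trained on. Wasserstein DRO prepares for this by charging the model for the worst distribution within transport distance $\epsilon$ of the data distribution $P$. For non-convex losses, drawing the model at random can lower this worst-case risk. One is therefore led to the problem

$$\min_{\pi}\ \sup_{Q:\,W(Q,P)\le\epsilon}R_Q(\pi),\tag{1}$$

where $\pi$ is a distribution over models and $R_Q$ is the expected loss under $Q$. An algorithm for (1) uses $n$ samples from $P$. It also uses best responses, each of which perturbs a training set so as to hurt the current model most.

Lee & Raginsky (2018) prove $1/\sqrt n$ excess risk bounds for the empirical minimizer over a class with finite entropy integral. The mixtures of a parametric class need not satisfy this condition. Sinha et al. (2018) and Blanchet et al. (2022) apply stochastic gradient methods to the dual problem, under smoothness or structural conditions, with one sequential step per sample. Meunier et al. (2021) optimize a mixture of finitely many classifiers to accuracy $\mu$ with $O(\mu^{-2})$ best responses. Chen et al. (2026) obtain the same order for optimal transport DRO with convex, piecewise concave losses.

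Our starting point is the three-player framework of Anonymous (n.d.), which covers general losses and every $\epsilon$. Its Theorems 2 and 3 state an excess risk of $3\mu+\tilde O(1/\sqrt n)$ after $O(\mu^{-4})$ best responses. This is $O(n^2)$ when the two errors are balanced, and the count also grows with the ratio of the diameter of the instance space to $\epsilon$.

In this paper, we keep that game and its oracle, and change the strategies of the other two players. They use a center-of-gravity method on the coarse features of $\pi$ and maximize entropy on its fine features. An inequality of Grünbaum type shows that the costs of the two parts add. Balancing them gives an exponent below the value 2 that worst-case regret bounds yield.

The closest work on the optimization side is Bullins et al. (2026); see also Martínez-Rubio & Guzmán (2026). They obtain rates faster than regret bounds allow, and control first-order complexity through the sequential fat-shattering dimension. For a fixed multiplier our empirical problem fits their framework, and we expect that an estimate of that dimension would recover our exponent up to logarithms. Our equilibrium bound has no logarithmic factor, is sharp in $d$, and includes the multiplier. Our main theorem concerns the population risk, which an optimization guarantee alone does not control. Rodomanov & Nesterov (2021) and Gladin (2026) give other cutting-plane methods suited to high dimension. Our contributions are as follows.

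- We attain the minimax excess risk with $O(n^{d/(d+2)}\log^3 n)$ best responses (Theorem 2). No Lipschitz condition in the instance is needed.
- We find a $\mu$-approximate equilibrium of the normalized game with $O(d\,\mu^{-2d/(d+2)})$ best responses (Theorem 1). A matching lower bound holds for all randomized algorithms (Theorem 3).
- We show that Theorems 2 and 3 of Anonymous (n.d.) cannot both hold as stated when $d\ge5$ (Proposition 1). Our result thus also repairs the non-convex guarantee.

Section 2 fixes the setting. Section 3 gives the algorithms and their guarantees, and Section 4 gives the lower bounds. The proofs are in the appendix.

## 2 PROBLEM SETUP

Let $(\mathcal Z,d_{\mathcal Z})$ be a compact metric space. Let $c:\mathcal Z^2\to\mathbb R_+$ be continuous and vanish exactly on the diagonal. Write $W(Q,P)$ for the infimum of $\mathbb E\,c(z,z')$ over couplings of $z\sim P$ and $z'\sim Q$. Anonymous (n.d.) takes $c=d_{\mathcal Z}$. Powers of $d_{\mathcal Z}$ give Wasserstein balls of higher order.

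The model family $\Omega$ is a nonempty compact subset of a Euclidean ball of radius $B$ in $\mathbb R^d$. Throughout, the loss $l:\Omega\times\mathcal Z\to[0,M]$ is $K$-Lipschitz in $\omega$ and continuous in $z$. It need not be convex. For $\pi$ in the set $\Delta(\Omega)$ of distributions on $\Omega$, put $l(\pi,z)=\mathbb E_{\omega\sim\pi}l(\omega,z)$ and $R_Q(\pi)=\mathbb E_{z\sim Q}l(\pi,z)$. Given $\epsilon>0$, the robust risk and the excess risk are

$$\mathcal R_P(\pi)=\sup_{Q:\,W(Q,P)\le\epsilon}R_Q(\pi),\qquad \mathcal E_P(\pi)=\mathcal R_P(\pi)-\inf_{\pi'\in\Delta(\Omega)}\mathcal R_P(\pi').$$

The empirical distribution of a sample $S$ is $P_S$, and we shorten a subscript $P_S$ to $S$. For $0<\mu\le M/2$, define

$$H=d\log\Big(2+\frac{KB}{M}\Big),\qquad T(\mu)=d\Big(\frac{KB}{\mu}\Big)^{\frac{2d}{d+2}}+\log\frac M\mu .$$

The letter $C$ denotes absolute constants, and $\operatorname{Ent}$ is Shannon entropy. For a convex function $\Gamma$, we write

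$$D_\Gamma(w,w')=\Gamma(w)+\Gamma(w')-2\Gamma\big(\tfrac{w+w'}2\big).$$

If $w'$ minimizes $\Gamma$ on a convex set containing $w$, then comparison with the midpoint gives

$$\Gamma(w)-\Gamma(w')\ge D_\Gamma(w,w').\tag{2}$$

## 3 THREE-PLAYER GAME FRAMEWORK

We first recall the game, then solve it on a fixed sample, and finally pass to the true distribution.

### 3.1 GAME FORMULATION

Define

$$L_P(Q,\pi,\lambda)=R_Q(\pi)+\lambda\big(\epsilon-W(Q,P)\big),$$

$$\varphi(\pi,\lambda,z)=\max_{z'}\{l(\pi,z')-\lambda c(z,z')\},\qquad F_P(\pi,\lambda)=\lambda\epsilon+\mathbb E_P\,\varphi(\pi,\lambda,z).$$

The $Q$-player maximizes $L_P$, while the $\pi$-player and the $\lambda$-player minimize it. Up to sign, this is the payoff of Anonymous (n.d.). For $\lambda\ge0$, the function $\varphi$ takes values in $[0,M]$, is convex in $(\pi,\lambda)$, and is nonincreasing in $\lambda$.

**Lemma 1.** *For $\lambda\ge0$ we have $F_P(\pi,\lambda)=\sup_QL_P(Q,\pi,\lambda)\ge\mathcal R_P(\pi)$. Moreover, $\mathcal R_P(\pi)=\min_{0\le\lambda\le M/\epsilon}F_P(\pi,\lambda)$.*

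A *$\mu$-approximate best response* to $(\pi,\lambda)$ on $S$ is a distribution $Q$ with $L_S(Q,\pi,\lambda)\ge F_S(\pi,\lambda)-\mu$. One is obtained by moving each point of $S$ to a $\mu$-approximate maximizer in the definition of $\varphi$. The oracle returns $Q$, $R_Q(\cdot)$ and $W(Q,P_S)$. Its answer is a measurable function of its inputs and, possibly, of independent randomness.

We call $(\hat Q,\hat\pi,\hat\lambda)$ a *$\mu$-approximate equilibrium* on $S$ if

$$\sup_QL_S(Q,\hat\pi,\hat\lambda)-\inf_{\pi\in\Delta(\Omega),\ 0\le\lambda\le M/\epsilon}L_S(\hat Q,\pi,\lambda)\le\mu .$$

Dividing $l,K,\mu$ by $M$ and $c$ by $\epsilon$ reduces the problem to $M=\epsilon=1$. We use this normalization in the algorithms and lemmas below and in Appendices B and C. Theorems are stated in the original units.

### 3.2 ALGORITHMS

#### 3.2.1 A HIERARCHY OF MODELS

Put $h_j=2^{1-j}KB$, and let $J$ be the smallest $j\ge1$ with $h_j\le\mu$. Let $\Omega_0$ consist of one point of $\Omega$. For $1\le j\le J$, let $\Omega_j$ be a maximal subset of $\Omega$ with pairwise distances greater than $h_j/K$. Every model is within $h_j/K$ of $\Omega_j$, and comparing volumes gives $N_j:=|\Omega_j|\le2^{(j+1)d}$. The parent of $v\in\Omega_j$ is a fixed nearest point of $\Omega_{j-1}$.

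The two minimizing players choose $(\pi,\lambda)$ from $\Theta=\Delta(\Omega_J)\times[0,1]$. Let $\pi_j$ be the law of the level-$j$ ancestor of $\omega\sim\pi$, and put $g^Q_j(v)=R_Q(v)-R_Q(\text{parent of }v)$. Telescoping gives

$$R_Q(\pi)=R_Q(\pi_0)+\sum_{j=1}^J\langle g^Q_j,\pi_j\rangle,\qquad\|g_j^Q\|_\infty\le h_{j-1}.\tag{3}$$

Let $k$ be the largest integer $k\ge1$ with $2^{(k+1)d}\le h_k^2/\mu^2$, or $k=0$ if there is none. Then $k<J$. We call levels $1,\dots,k$ coarse and the remaining levels fine. Put $X=h_k^2/\mu^2$. Since $k+1$ violates the defining condition, $4^{k+2}>(KB/\mu)^{4/(d+2)}$. Therefore

$$X\le64\,(KB/\mu)^{\frac{2d}{d+2}},\qquad N_j\le2^{j-k}X\quad(1\le j\le k).\tag{4}$$

#### 3.2.2 THE CENTER OF A SET OF STRATEGIES

We enlarge a strategy to $\xi=(\pi,\lambda,r,y)$. The scalar $r$ will bound a regularizer from above. The vector $y=(y_1,\dots,y_k)$, with $y_j\in\mathbb R^{\Omega_j}$, perturbs the coarse marginals. This perturbation removes the logarithmic factor usual in cutting-plane methods. Define

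$$A\xi=(\pi_1+y_1,\dots,\pi_k+y_k,\lambda,r),\qquad\|y\|_*=\sum_{j\le k}h_{j-1}\|y_j\|_1 .$$

Call $g$ *admissible* if $\|g_j\|_\infty\le h_{j-1}$ for $j\le k$, and write $\langle g,y\rangle=\sum_{j\le k}\langle g_j,y_j\rangle$. Thus $\|y\|_*$ is the maximum of $\langle g,y\rangle$ over admissible $g$. If $k=0$, there is no $y$ and these sums are zero.

For an absolute constant $\kappa\ge256$, fixed in Appendix B.2, set

$$s_j=\frac{\mu\,2^{-(k-j+1)/2}}{\kappa h_{j-1}\sqrt{N_j}},\qquad q(y)=\sum_{j\le k}\frac{\|y_j\|_2^2}{2s_j^2},$$

$$E(\pi)=\sum_{j=k+1}^J2^{k-j}\big[\operatorname{Ent}(\pi_k)-\operatorname{Ent}(\pi_j)\big],\qquad\Gamma(\xi)=\kappa^2X\,E(\pi)+q(y).$$

Each bracket is a negative conditional entropy, so $\Gamma$ is convex. Weighting entropies across scales follows chaining in online prediction (Cesa-Bianchi & Lugosi, 1999). Conditional entropies on trees are used by Coester & Lee (2019).

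Let $\mathcal C$ be a closed convex set of enlarged strategies on which $r$ is bounded. Let $\xi(x)$ minimize $\Gamma$ on the fiber $\{\xi\in\mathcal C:A\xi=x\}$. We will see that the minimizer is unique. Put $V(x)=\Gamma(\xi(x))$, with $V(x)=\infty$ for an empty fiber. The *mass* and the *center* of $\mathcal C$ are

$$\mathsf M(\mathcal C)=\int e^{-V(x)}dx,\qquad\bar\xi=\frac1{\mathsf M(\mathcal C)}\int\xi(x)e^{-V(x)}dx .$$

The next lemma plays the role that the theorem of Grünbaum (1960) plays in the center-of-gravity method.

**Lemma 2.** *There is an absolute constant $c_0\in(0,1)$, independent of $\kappa$, with the following property. Suppose $0<\mathsf M(\mathcal C)<\infty$. Let $\sigma>0$, and let $a$ be an affine function such that*

$$|a(\xi)-a(\xi')|\le\sigma\sqrt{D_\Gamma(\xi,\xi')}\quad\text{for all }\xi,\xi'\in\mathcal C\text{ with }A\xi=A\xi'.\tag{5}$$

*Then $\mathsf M\big(\mathcal C\cap\{a\le a(\bar\xi)-2\sigma\}\big)\le(1-c_0)\,\mathsf M(\mathcal C)$.*

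#### 3.2.3 FINDING AN EQUILIBRIUM

Algorithm 1 repeatedly cuts away the center. It accepts a regularizer $G$ and a shift $\tau$ of the multiplier, both of which are needed in Section 3.3.

---

**Algorithm 1** Three-player game on a fixed sample

**Input:** sample $S$, accuracy $\mu$, shift $\tau\ge0$, continuous convex $G$ on $\Theta$ with $\min G=0$.

**Initialize:** $\mathcal C=\{\xi:(\pi,\lambda)\in\Theta,\ G(\pi,\lambda)\le r\le2\}$, $\ f(\pi,\lambda)=L_S(P_S,\pi,\lambda+\tau)$, $\ U=\tau+2$, $\ (\hat\pi,\hat\lambda)\in\arg\min G$.

**While** $U-\min_\Theta(f+G)>\mu$:

1. Compute the center $(\bar\pi,\bar\lambda,\bar r,\bar y)$ of $\mathcal C$.
2. If $\|\bar y\|_*>\mu/8$, choose an admissible $g$ with $\langle g,\bar y\rangle=\|\bar y\|_*$, and add the constraint $\langle g,y\rangle\le\mu/16$ to $\mathcal C$.
3. Otherwise:
   - Obtain a $\mu$-approximate best response $Q$ to $(\bar\pi,\bar\lambda+\tau)$. Put $v=L_S(Q,\bar\pi,\bar\lambda+\tau)+\bar r$.
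   - Add the constraint $L_S(Q,\pi,\lambda+\tau)+r+\langle g^Q,y\rangle\le v-\mu/4$ to $\mathcal C$.
   - Replace $f(\pi,\lambda)$ by $\max\{f(\pi,\lambda),L_S(Q,\pi,\lambda+\tau)\}$.
   - If $v<U$, set $U=v$ and $(\hat\pi,\hat\lambda)=(\bar\pi,\bar\lambda)$.

**Return:** $f$, $U$, $(\hat\pi,\hat\lambda)$.

---

**Lemma 3.** *Algorithm 1 stops after at most $C\,T(\mu)$ iterations. On exit, $f(\pi,\lambda)\le F_S(\pi,\lambda+\tau)$ on $\Theta$, and*

$$F_S(\hat\pi,\hat\lambda+\tau)+G(\hat\pi,\hat\lambda)-\mu\ \le\ U\ \le\ \min_\Theta(f+G)+\mu .$$

**Theorem 1.** *Let $0<\mu\le M/2$. For every sample $S$ and every $\epsilon>0$, Algorithm 1 with $G=0$ and $\tau=0$ uses at most*

$$C\Big(d\,(KB/\mu)^{\frac{2d}{d+2}}+\log(M/\mu)\Big)$$

*best responses. There is a mixture $\hat Q$ of these responses and $P_S$ such that $(\hat Q,\hat\pi,\hat\lambda)$ is a $3\mu$-approximate equilibrium. In particular, $\mathcal E_S(\hat\pi)\le3\mu$.*

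### 3.3 RISK BOUNDS

Empirical minimizers of a high-dimensional convex problem can overfit. Exact regularized minimizers generalize because they are stable (Shalev-Shwartz et al., 2010), but Algorithm 1 is far from exact. We bridge this gap by iterative localization in the manner of Feldman et al. (2020), adding the lower model $f$ to the regularizer after each phase.

Let $j_1$ be the smallest $j\ge1$ with $h_j\le1$, so that $j_1\le J$. On $\Theta$, define

$$\Psi(\pi,\lambda)=\lambda\log\lambda-\lambda-\sum_{j=j_1}^J2^{j_1-j-1}\operatorname{Ent}(\pi_j).$$

The usual stability argument would depend on the slope of $\varphi$ in $\lambda$, which has no bound uniform in the radius. The following lemma avoids this dependence by slightly increasing the multiplier.

**Lemma 4.** *Let $\gamma>0$ and $b,\tau\ge0$. Let $G\ge0$ be continuous on $\Theta$, with $G-\gamma\Psi$ convex and $G(\pi,\lambda)-b\lambda$ nonincreasing in $\lambda$. For $S\sim P^m$, let $(\pi_S,\lambda_S)$ minimize $F_S(\pi,\lambda+\tau)+G(\pi,\lambda)$ on $\Theta$. Then, for every fixed $(\pi,\lambda)\in\Theta$,*

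$$\mathbb E\,F_P\Big(\pi_S,\lambda_S+\tau+\frac{20}{\gamma m}\Big)\le F_P(\pi,\lambda+\tau)+G(\pi,\lambda)+\frac{120\sqrt{1+b}}{\gamma m}+\frac1m .$$

---

**Algorithm 2** Three-player game with localization

**Input:** $n\ge64$ independent samples from $P$, accuracy $\mu$.

**Initialize:** $I=\lceil\log_2n\rceil$, $\ \mu'=\mu/(5I)$, $\ \gamma_p=2^{p-1}/\sqrt{Hn}$. Build the hierarchy for accuracy $\mu'$. Take disjoint batches $S_1,\dots,S_I$ of sizes $m_p=\lfloor n/(p(p+1))\rfloor$. Set $\tau_1=0$ and $G_1=\gamma_1(\Psi-\min\Psi)$.

**For** $p=1,\dots,I$:

1. Run Algorithm 1 on $(S_p,\mu',\tau_p,G_p)$, and let $f_p$ be the function it returns.
2. Set $G_{p+1}=2\big(G_p+f_p-\min_\Theta(G_p+f_p)\big)$ and $\tau_{p+1}=\tau_p+20/(\gamma_pm_p)$.

**Return:** the first component $\hat\pi$ of the minimizer of $G_{I+1}$.

---

**Theorem 2 (main theorem).** *Let $n\ge64$ and $0<\mu\le M/2$. For every $P$ and every $\epsilon>0$, Algorithm 2 uses at most $C\,T(\mu)\log^3n$ best responses of accuracy $\mu/(5\lceil\log_2n\rceil)$, and*

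$$\mathbb E\,\mathcal E_P(\hat\pi)\le\mu+CM\sqrt{H/n}.$$

*For $\delta\in(0,1)$, repeating the algorithm on disjoint parts of the sample and validating on the rest gives*

$$\mathcal E_P(\hat\pi)\le4\mu+CM\sqrt{H\log(2/\delta)/n}$$

*with probability at least $1-\delta$. This multiplies the bound on the number of best responses by $C\log(2/\delta)$.*

For example, let $M=KB$, $n\ge\max\{64,4d\}$ and $\mu=M\sqrt{d/n}$. The expected excess risk is then $O(M\sqrt{d/n})$. Since $d^{2/(d+2)}\le2$, the number of best responses is $O(n^{d/(d+2)}\log^3n)$. All constants here are absolute.

**Remark 1.** If $\Omega$ is convex and $l$ is convex in $\omega$, Jensen's inequality gives the same guarantees for the deterministic model $\mathbb E_{\hat\pi}\,\omega$. The lower bounds below concern general losses.

## 4 LOWER BOUNDS

In this section, $\Omega$ is the whole ball and $c=d_{\mathcal Z}$. In part (a) below, the algorithm knows $\mathcal Z$, $P$ and the loss on the support of $P$, and its computation is unrestricted. Each call either returns an exact best response together with the loss on its support, or reveals $l(\cdot,z)$ at a chosen point $z$.

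**Theorem 3.** *There is an absolute constant $c_1>0$ such that the following hold for all $d,K,B,\epsilon$.*

*(a) Let $M\ge KB$ and $\mu\le KB/2048$. For every randomized algorithm making at most $c_1d\,(KB/\mu)^{2d/(d+2)}$ calls, there is an instance on which $\mathcal E_P(\hat\pi)>\mu$ with probability at least $1/2$. In this instance $P$ is a point mass.*

*(b) Let $M\le KB$. For every $n$, there are a space $\mathcal Z$ and a loss such that every estimator based on $n$ samples satisfies $\mathbb E\,\mathcal E_P(\hat\pi)\ge c_1M\min\{1,\sqrt{H/n}\}$ for some $P$.*

Since $P_S=P$ in (a), that bound applies to both the empirical and the population problem. Thus, at $M=KB$, Theorem 1 and the expected risk in Theorem 2 are optimal up to absolute constants. The number of best responses in Theorem 2 is optimal up to $\log^3n$.

Our output is supported on a net whose size is exponential in $d$. For finitely supported outputs, this cannot be avoided.

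**Proposition 1.** *There is an instance with $M=\epsilon=4KB$ and a loss that is $1$-Lipschitz in $z$, such that $\mathcal E_P(\pi)\ge\frac12KB\,(2t)^{-1/d}$ for every $P$ and every $\pi$ with at most $t$ atoms.*

**Remark 2.** Algorithm 2 of Anonymous (n.d.) outputs one atom per iteration. Theorems 2 and 3 there would give excess risk $3\mu+o(1)$, as $n\to\infty$, with $O(\mu^{-4})$ atoms. For $d\ge5$ and small $\mu$, this contradicts Proposition 1. The gap is in the proof of their Theorem 2, where a concentration bound for one fixed $Q$ is used for all $Q$ at once.

## 5 CONCLUSION

For non-convex Lipschitz losses, the normalized Wasserstein game requires $\Theta(d\,\mu^{-2d/(d+2)})$ best responses. In every fixed dimension, the minimax excess risk is attainable with a number of best responses sublinear in the sample size.

Several questions remain. One is whether the factor $\log^3n$ can be removed. Another concerns other costs: our algorithms integrate in high dimension, and each best response perturbs a whole batch, so we make no claim about practical running time. It would be interesting to keep the number of rounds while perturbing each sample only a few times.

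## REFERENCES

Anonymous. Wasserstein distributionally robust optimization: A three-player game framework. Manuscript under double-blind review, n.d.

J. Blanchet and K. Murthy. Quantifying distributional model risk via optimal transport. *Mathematics of Operations Research*, 2019.

J. Blanchet, K. Murthy, and F. Zhang. Optimal transport-based distributionally robust optimization: Structural properties and iterative schemes. *Mathematics of Operations Research*, 2022.

C. Borell. Convex measures on locally convex spaces. *Arkiv för Matematik*, 1974.

G. Braun, C. Guzmán, and S. Pokutta. Lower bounds on the oracle complexity of nonsmooth convex optimization via information theory. *IEEE Transactions on Information Theory*, 2017.

B. Bullins, C. Guzmán, D. Martínez-Rubio, and M. Molina. The first-order oracle complexity of Lipschitz convex optimization in nondual settings. arXiv:2609.20687, 2026.

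N. Cesa-Bianchi and G. Lugosi. On prediction of individual sequences. *Annals of Statistics*, 1999.

G. Chen, S. Fattahi, and S. Shafiee. Oracle-based distributionally robust optimization under optimal transport ambiguity sets. arXiv:2608.03075, 2026.

C. Coester and J. R. Lee. Pure entropic regularization for metrical task systems. In *COLT*, 2019.

V. Feldman, T. Koren, and K. Talwar. Private stochastic convex optimization: Optimal rates in linear time. In *STOC*, 2020.

E. Gladin. Dimension-adaptive accuracy certificates for convex optimization. arXiv:2610.11448, 2026.

B. Grünbaum. Partitions of mass-distributions and of convex bodies by hyperplanes. *Pacific Journal of Mathematics*, 1960.

B. S. Kashin. Diameters of some finite-dimensional sets and classes of smooth functions. *Izvestiya Akademii Nauk SSSR*, 1977.

J. Lee and M. Raginsky. Minimax statistical learning with Wasserstein distances. In *NeurIPS*, 2018.

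D. Martínez-Rubio and C. Guzmán. Stable movement for nondual Lipschitz convex optimization: Efficiency and nearly optimal oracle rates. arXiv:2609.20701, 2026.

P. Massart. The tight constant in the Dvoretzky–Kiefer–Wolfowitz inequality. *Annals of Probability*, 1990.

L. Meunier, M. Scetbon, R. Pinot, J. Atif, and Y. Chevaleyre. Mixed Nash equilibria in the adversarial examples game. In *ICML*, 2021.

A. Nemirovski and D. Yudin. *Problem Complexity and Method Efficiency in Optimization*. Wiley, 1983.

A. Prékopa. On logarithmic concave measures and functions. *Acta Scientiarum Mathematicarum*, 1973.

A. Rodomanov and Y. Nesterov. Subgradient ellipsoid method for nonsmooth convex problems. arXiv:2106.13340, 2021.

S. Shalev-Shwartz, O. Shamir, N. Srebro, and K. Sridharan. Learnability, stability and uniform convergence. *Journal of Machine Learning Research*, 2010.

Z. Šidák. Rectangular confidence regions for the means of multivariate normal distributions. *Journal of the American Statistical Association*, 1967.

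A. Sinha, H. Namkoong, and J. Duchi. Certifying some distributional robustness with principled adversarial training. In *ICLR*, 2018.

M. Sion. On general minimax theorems. *Pacific Journal of Mathematics*, 1958.

## A PROOFS IN SECTION 3.1

### A.1 PROOF OF LEMMA 1

*Proof.* Optimal transport duality (Blanchet & Murthy, 2019; see also Proposition 1 of Sinha et al., 2018), applied to the continuous function $l(\pi,\cdot)$, states that

$$\sup_Q\{R_Q(\pi)-\lambda W(Q,P)\}=\mathbb E_P\,\varphi(\pi,\lambda,z)\quad(\lambda\ge0),\qquad\mathcal R_P(\pi)=\inf_{\lambda\ge0}F_P(\pi,\lambda).$$

For $\lambda>M/\epsilon$ we have $F_P(\pi,\lambda)>M\ge F_P(\pi,0)$. By continuity, the infimum is attained in $[0,M/\epsilon]$. □

## B PROOFS IN SECTION 3.2

We begin by checking condition (5) for the two kinds of cut.

**Lemma B.1.** *The minimizer of $\Gamma$ on each nonempty fiber is unique. Condition (5) holds with $\sigma=\mu/32$ for $a(\xi)=\langle g,y\rangle$ with $g$ admissible, and for $a(\xi)=L_S(Q,\pi,\lambda+\tau)+r+\langle g^Q,y\rangle$.*

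*Proof.* The choice of $s_j$ gives

$$\sum_{j\le k}h_{j-1}^2N_js_j^2\le\mu^2/\kappa^2.\tag{6}$$

Since $D_q(y,y')=q(y-y')/2$, the Cauchy–Schwarz inequality yields $\|y-y'\|_*\le(2\mu/\kappa)\sqrt{D_\Gamma}$. This settles the first kind of cut.

For $j>k$, let $D_j$ be the midpoint gap of $\operatorname{Ent}(\pi_k)-\operatorname{Ent}(\pi_j)$ at $\pi,\pi'$. Define a law $p$ on $\Omega_j$ by drawing a level-$k$ node from $\pi_k$ and descending according to the conditional law under $(\pi+\pi')/2$. Define $p'$ in the same way from $\pi_k'$. Expanding the entropies gives

$$D_j=\mathrm{KL}(\pi_j\|p)+\mathrm{KL}(\pi_j'\|p').$$

As $\|p-p'\|_1=\|\pi_k-\pi_k'\|_1$, Pinsker's inequality implies

$$\|\pi_j-\pi_j'\|_1\le\|\pi_k-\pi_k'\|_1+2\sqrt{D_j}.\tag{7}$$

Now suppose $A\xi=A\xi'$. If $k\ge1$, then $\pi_k-\pi_k'=y_k'-y_k$. If $k=0$, then $\pi_k=\pi_k'$. In both cases $2h_k\|\pi_k-\pi_k'\|_1\le\|y-y'\|_*$. For the second kind of cut, the coarse terms cancel by (3), so

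$$|a(\xi)-a(\xi')|\le\sum_{j>k}h_{j-1}\|\pi_j-\pi_j'\|_1\le\|y-y'\|_*+4h_k\sum_{j>k}2^{k-j}\sqrt{D_j}.$$

The last term is at most $4h_k\sqrt{D_E}\le(4\mu/\kappa)\sqrt{D_\Gamma}$. Since $6\mu/\kappa\le\mu/32$, condition (5) follows.

Fibers are compact, so minimizers exist. Two minimizers on one fiber have $D_\Gamma=0$ by (2). They therefore have the same $y$, and the same $\pi$ by (7) with $j=J$. □

### B.1 PROOF OF LEMMA 2

We use two facts. Marginals of a log-concave density are log-concave (Prékopa, 1973). A real log-concave random variable $Y$ satisfies $\|Y\|_2\le C\|Y\|_1$, by the lemma of Borell (1974).

*Proof.* On $\mathcal C$, the norm of $\xi$ is at most a constant times $1+\|A\xi\|$. Hence $V$ is convex and lower semicontinuous. The map $x\mapsto\xi(x)$ has a Borel graph, so it is Borel. The log-concave law $\nu\propto e^{-V}$ has all moments, and therefore $\bar\xi$ exists and belongs to $\mathcal C$.

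After subtracting a constant, assume $a(\bar\xi)=0$. Then $u(x)=a(\xi(x))$ has mean zero under $\nu$. By (2) and (5), every $\xi$ in the fiber of $x$ satisfies

$$\Gamma(\xi)\ge V(x)+(a(\xi)-u(x))^2/\sigma^2.\tag{8}$$

The function $u$ need not be affine, but its law is close to a log-concave one. To see this, define the jointly convex function

$$\Lambda(x,s)=\min_{\xi\in\mathcal C:\,A\xi=x}\big\{\Gamma(\xi)+(s-a(\xi))^2/\sigma^2\big\}.$$

Using (8) for the lower bound and $\xi=\xi(x)$ for the upper bound,

$$V(x)+\frac{(s-u(x))^2}{2\sigma^2}\le\Lambda(x,s)\le V(x)+\frac{(s-u(x))^2}{\sigma^2}.$$

Let $(x^*,Y)$ have density proportional to $e^{-\Lambda}$. Integrating these bounds in $s$ shows that the law of $x^*$ has density between $1/\sqrt2$ and $\sqrt2$ with respect to $\nu$. It also shows that $\mathbb E(Y-u(x^*))^2\le\sqrt2\,\sigma^2$. Since $Y$ is log-concave,

$$\|u\|_{L^2(\nu)}\le2\big(\|Y\|_2+2\sigma\big)\le2\big(C\|Y\|_1+2\sigma\big)\le C_1\big(\|u\|_{L^1(\nu)}+\sigma\big)$$

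for an absolute constant $C_1\ge1$.

The positive and negative parts of $u$ both have mean $\|u\|_{L^1(\nu)}/2$. If $\|u\|_{L^1(\nu)}\le\sigma$, Markov's inequality gives $\nu(u\ge-\sigma)\ge1/2$. Otherwise,

$$\tfrac12\|u\|_{L^1(\nu)}\le\|u\|_{L^2(\nu)}\sqrt{\nu(u>0)}\le2C_1\|u\|_{L^1(\nu)}\sqrt{\nu(u>0)}.$$

In both cases $\nu(u\ge-\sigma)\ge1/(16C_1^2)$. By (8), the constraint $a\le-2\sigma$ raises $V$ by at least 1 on $\{u\ge-\sigma\}$, and it lowers $V$ nowhere. The lemma follows with $c_0=(1-e^{-1})/(16C_1^2)$. □

### B.2 PROOF OF LEMMA 3

We use the inequality of Šidák (1967): centered jointly Gaussian variables satisfy $\Pr(|Y_i|\le t_i\ \forall i)\ge\prod_i\Pr(|Y_i|\le t_i)$.

*Proof.* Fix $\kappa\ge256$ so that $1-2e^{-\kappa^2/512}\ge\sqrt{1-c_0}$. Let

$$\mathcal W=\{(\pi,\lambda,r):(\pi,\lambda)\in\Theta,\ G(\pi,\lambda)\le r\le2\},$$

and let $a_0$ be the area of its projection on $(\lambda,r)$. This area is positive, because $G$ is continuous with minimum zero. Put $\mathsf M_q=\int e^{-q(y)}dy$, with $\mathsf M_q=1$ if $k=0$. Let $\mathcal C_t$ be the set after $t$ iterations.

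*The initial mass.* The level-$j$ descendants of a level-$k$ node lie within $2h_k/K$ of it and are $h_j/K$-separated. There are thus at most $2^{(j-k+3)d}$ of them. Hence

$$0\ge E\ge-d\log2\sum_{i\ge1}2^{-i}(i+3)\ge-4d .$$

For a probability vector $p\in\mathbb R^N$,

$$e^{-\|x-p\|_2^2/2s^2}\le e^N\prod_{v=1}^N\ \sup_{p_v\ge0}e^{-(x_v-p_v)^2/2s^2-Np_v}.$$

The supremum equals $e^{-x_v^2/2s^2}$ for $x_v\le Ns^2$, and is at most $e^{-N(x_v-Ns^2)}$ otherwise. Its integral therefore exceeds the Gaussian integral by at most $1/N$. Applying this at each coarse level gives

$$\log\frac{\mathsf M(\mathcal C_0)}{a_0\mathsf M_q}\le4d\kappa^2X+\sum_{j\le k}N_j\Big[1+\log\Big(1+\frac1{N_js_j}\Big)\Big].$$

With $i=k-j$, we have $1/(N_js_j)=\kappa2^{3(i+1)/2}\sqrt{X/N_j}$. For $b>0$, the function $N\mapsto N[1+\log(1+b/\sqrt N)]$ is increasing. By (4), the $j$th summand is thus at most $2^{-i}X[1+\log(1+\kappa2^{2i+2})]$. Consequently,

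$$\mathsf M(\mathcal C_0)\le a_0\mathsf M_q\,e^{CdX}.\tag{9}$$

*The mass before termination.* By Lemma 1 and the initialization, we always have $\tau\le f(\pi,\lambda)\le F_S(\pi,\lambda+\tau)\le\tau+2$. Suppose the loop condition still holds after $t$ iterations. Then there is $w^\circ=(\pi^\circ,\lambda^\circ,r^\circ)$, with $r^\circ=G(\pi^\circ,\lambda^\circ)$, such that

$$\tau\le f(\pi^\circ,\lambda^\circ)+r^\circ<U-\mu .$$

Since $U\le\tau+2$ and $f\ge\tau$, we have $w^\circ\in\mathcal W$. Put $\alpha=\mu/8$ and $\mathcal W^\circ=(1-\alpha)w^\circ+\alpha\mathcal W\subseteq\mathcal W$. On $\mathcal W^\circ$, convexity gives

$$f+r\le(1-\alpha)(U-\mu)+\alpha(\tau+4)\le U-\mu/2 .$$

Each iteration has used one admissible vector, either $g$ or $g^Q$. Let $\mathcal Y$ be the set of $y$ whose inner products with all $t$ vectors are at most $\mu/16$ in absolute value. Every past value $v$ is at least $U$, so $\mathcal W^\circ\times\mathcal Y\subseteq\mathcal C_t$.

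Under the Gaussian law $e^{-q}/\mathsf M_q$, each of these inner products has variance at most $\mu^2/\kappa^2$ by (6). By Šidák's inequality and the choice of $\kappa$, the set $\mathcal Y$ has probability at least $(1-c_0)^{t/2}$.

Fix $(\lambda,r)$ in the projection of $\mathcal W^\circ$, and take any $\pi$ with $(\pi,\lambda,r)\in\mathcal W^\circ$. Since $E\le0$, the function $V$ of $\mathcal C_t$ satisfies $V(\pi_1+y_1,\dots,\pi_k+y_k,\lambda,r)\le q(y)$ for $y\in\mathcal Y$. Integrating first in the coarse coordinates and then in $(\lambda,r)$ gives

$$\mathsf M(\mathcal C_t)\ge\alpha^2a_0\mathsf M_q\,(1-c_0)^{t/2}.\tag{10}$$

In particular, every center requested by the algorithm exists.

*The decrease of the mass.* Let $\sigma=\mu/32$. In step 2, the center violates the new constraint by more than $\mu/16=2\sigma$. In step 3, $|\langle g^Q,\bar y\rangle|\le\mu/8$, so it violates the new constraint by at least $\mu/8$. Lemmas B.1 and 2 give $\mathsf M(\mathcal C_t)\le(1-c_0)^t\mathsf M(\mathcal C_0)$. Comparing with (9) and (10) yields $t\le C(dX+\log(8/\mu))$. By (4), the number of iterations is at most $C\,T(\mu)$.

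Finally, the lower bound on $U$ holds initially. Each update preserves it, because $Q$ is a $\mu$-approximate best response and $\bar r\ge G(\bar\pi,\bar\lambda)$. The upper bound on $U$ is the stopping rule. □

### B.3 PROOF OF THEOREM 1

*Proof.* The function $f$ is the maximum of finitely many affine functions $L_S(Q_t,\cdot,\cdot)$. By linear programming duality, some convex combination of them has minimum $\min_\Theta f$. Let $\hat Q$ be the corresponding mixture of the $Q_t$. Since $L_S$ is concave in $Q$, we have $\min_\Theta L_S(\hat Q,\cdot,\cdot)\ge\min_\Theta f$.

Moving each model to a nearest point of $\Omega_J$ changes the loss by at most $\mu$. Together with Lemma 3, this gives

$$F_S(\hat\pi,\hat\lambda)\le\min_\Theta f+2\mu\le\inf_{\Delta(\Omega)\times[0,1]}L_S(\hat Q,\cdot,\cdot)+3\mu .$$

Both conclusions now follow from Lemma 1. □

## C PROOFS IN SECTION 3.3

**Lemma C.1.** *The function $\Psi$ is strictly convex and nonincreasing in $\lambda$, and $\max\Psi-\min\Psi\le7H$. For $w=(\pi,\lambda)$ and $w'=(\pi',\lambda')$ in $\Theta$, put $\rho=\sqrt{D_\Psi(w,w')}$. Then*

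$$|\lambda-\lambda'|\le2\sqrt{\max\{\lambda,\lambda'\}}\;\rho,\qquad\sup_z|l(\pi,z)-l(\pi',z)|\le8\rho .$$

*Proof.* Strict convexity follows from $\pi_J=\pi$, and monotonicity from $\lambda\le1$. Write $i=j-j_1+1$. Since $2^{j_1}\le4(2+KB)$, we have $\log N_j\le(i+3)H$. The range of $\Psi$ is therefore at most $1+5H\le7H$.

The midpoint gap of $x\log x$ at $x,x'$ is at least $(x-x')^2/(2(x+x'))$. This proves the bound on $\lambda-\lambda'$. By Cauchy–Schwarz, it also gives $\sum_{j\ge j_1}2^{-i}\|\pi_j-\pi_j'\|_1^2\le4\rho^2$.

Telescope $l(\pi,z)$ as in (3), starting from level $j_1$. The coefficients at that level are at most 1, and those at a later level are at most $h_{j-1}\le2^{2-i}$ in absolute value. Hence

$$|l(\pi,z)-l(\pi',z)|\le4\sum_{j\ge j_1}2^{-i}\|\pi_j-\pi_j'\|_1\le8\rho.\qquad\square$$

### C.1 PROOF OF LEMMA 4

*Proof.* Draw $z_1,\dots,z_{m+1}$ independently from $P$. For $w=(\pi,\lambda)$, put

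$$\varphi_i(w)=\varphi(\pi,\lambda+\tau,z_i),\qquad\Phi(w)=\lambda+\tau+G(w)+\frac1m\sum_{i=1}^{m+1}\varphi_i(w).$$

Let $w^+=(\pi^+,\lambda^+)$ minimize $\Phi$, and let $w^i=(\pi^i,\lambda^i)$ minimize $\Phi-\varphi_i/m$. These minimizers are unique and depend continuously on the sample. Each $w^i$ has the law of $(\pi_S,\lambda_S)$ and is independent of $z_i$. Put $\rho_i=\sqrt{D_\Psi(w^i,w^+)}$.

The value $\varphi_i(w)$ is the maximum, over probability measures $\zeta_i$ on $\mathcal Z$, of the affine function

$$a_i(w)=\int\big[l(\pi,z')-(\lambda+\tau)c(z_i,z')\big]\zeta_i(dz').$$

A continuous convex-concave function on a product of compact convex sets has a saddle point (Sion, 1958). We may therefore choose the $\zeta_i$ so that $a_i(w^+)=\varphi_i(w^+)$ and $w^+$ minimizes $\tilde\Phi=\lambda+\tau+G+\frac1m\sum_ia_i$. Let $u_i=\int c(z_i,z')\zeta_i(dz')$. We claim that

$$\lambda^+u_i\le1,\qquad\frac1{m+1}\sum_iu_i\le1+b.\tag{11}$$

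The first inequality follows from $a_i(w^+)\ge0$ and $l\le1$. If $\lambda^+=1$, it implies the second. If $\lambda^+<1$, the second follows from

$$0\le\tilde\Phi(\pi^+,1)-\tilde\Phi(w^+)\le(1-\lambda^+)\Big(1+b-\frac1m\sum_iu_i\Big).$$

Next, since $a_j\le\varphi_j$ for all $j$, with equality at $w^+$,

$$(\tilde\Phi-a_i/m)(w^i)\le(\Phi-\varphi_i/m)(w^i)\le(\Phi-\varphi_i/m)(w^+)=(\tilde\Phi-a_i/m)(w^+).$$

By (2), $\tilde\Phi(w^i)-\tilde\Phi(w^+)\ge\gamma\rho_i^2$. Combining these facts with Lemma C.1,

$$\gamma m\rho_i^2\le a_i(w^i)-a_i(w^+)\le8\rho_i+u_i(\lambda^+-\lambda^i)_+\le\big(8+2u_i\sqrt{\lambda^+}\big)\rho_i .$$

Thus $\rho_i\le(8+2u_i\sqrt{\lambda^+})/(\gamma m)$. Using (11), which also gives $u_i\sqrt{\lambda^+}\le\sqrt{u_i}$, we obtain

$$(\lambda^+-\lambda^i)_+\le2\sqrt{\lambda^+}\rho_i\le\frac{20}{\gamma m}=:\eta,\qquad\frac1{m+1}\sum_i\rho_i\le\frac{10\sqrt{1+b}}{\gamma m}.$$

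Since $\lambda^i+\eta\ge\lambda^+$ and $\varphi$ is nonincreasing in the multiplier, Lemma C.1 gives

$$\lambda^i+\tau+\eta+\varphi(\pi^i,\lambda^i+\tau+\eta,z_i)\le\lambda^++\tau+\varphi_i(w^+)+\eta+10\rho_i .$$

The expectation of the left side is the left side of the lemma. As $G,\varphi_i\ge0$, the average over $i$ of the right side is at most $\Phi(w^+)+120\sqrt{1+b}/(\gamma m)$. For any fixed $w=(\pi,\lambda)$,

$$\mathbb E\,\Phi(w^+)\le\mathbb E\,\Phi(w)\le F_P(\pi,\lambda+\tau)+G(w)+1/m,$$

which finishes the proof. □

### C.2 PROOF OF THEOREM 2

*Proof.* For $n\ge64$ we have $I(I+1)\le n$. Hence $m_p\ge n/(2p(p+1))$, and $\sum_pm_p\le n$. By Lemma 3, the number of best responses is at most $CI\,T(\mu')\le C\,T(\mu)\log^3n$.

*The expected risk.* Each $f_p$ is convex, and $f_p-\lambda$ is nonincreasing in $\lambda$. By induction, $G_p$ satisfies the hypotheses of Lemma 4 with $\gamma=\gamma_p$ and $b=2^p-2$.

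Let $w^p=(\pi^p,\lambda^p)$ be the exact minimizer of $F_{S_p}(\pi,\lambda+\tau_p)+G_p(\pi,\lambda)$. The algorithm does not compute this point. Nevertheless, Lemma 3 gives

$$(f_p+G_p)(w^p)\le F_{S_p}(\pi^p,\lambda^p+\tau_p)+G_p(w^p)\le\min_\Theta(f_p+G_p)+2\mu',$$

and therefore

$$G_{p+1}(w^p)\le4\mu'.\tag{12}$$

Define

$$e_p=\mathbb E\,F_P(\pi^p,\lambda^p+\tau_{p+1})-\inf_\pi\mathcal R_P(\pi),\qquad\beta_p=\frac{120\cdot2^{p/2}}{\gamma_pm_p}+\frac1{m_p}.$$

In the first phase, apply Lemma 4 with a minimizer of $F_P$ on $\Theta$ as the fixed point. Since $h_J\le\mu'$, Lemmas 1 and C.1 give $e_1\le\mu'+7H\gamma_1+\beta_1$.

For $p\ge2$, condition on the earlier phases, which determine $G_p$ and $w^{p-1}$ and are independent of $S_p$. Lemma 4 with the fixed point $w^{p-1}$, together with (12), gives $e_p\le e_{p-1}+4\mu'+\beta_p$. Moreover,

$$7H\gamma_1+\sum_{p\le I}\beta_p\le\Big(7+480\sum_{p\ge1}p(p+1)2^{-p/2}\Big)\sqrt{\frac Hn}+\frac{2I^2(I+1)}n\le C\sqrt{\frac Hn}.$$

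By Lemma 1, $\mathbb E\,\mathcal E_P(\pi^I)\le e_I\le(4I-3)\mu'+C\sqrt{H/n}$.

Let $\hat w$ minimize $G_{I+1}$. By (2) and (12), $\gamma_{I+1}D_\Psi(w^I,\hat w)\le4\mu'$. Lemma C.1 and $2^I\ge n$ give

$$\mathcal R_P(\hat\pi)-\mathcal R_P(\pi^I)\le16\sqrt{\mu'/\gamma_{I+1}}\le4\mu'+16/\gamma_{I+1}\le4\mu'+16\sqrt{H/n}.$$

Since $(4I+1)\mu'\le\mu$, the bound in expectation follows.

*The bound with high probability.* Let $\ell=\lceil\log_2(2/\delta)\rceil$. If $n<128\ell$, the claim is trivial for large $C$. Otherwise, run Algorithm 2 independently on $\ell$ disjoint samples of size $\lfloor n/(2\ell)\rfloor$. By Markov's inequality, with probability at least $1-\delta/2$ some output has excess risk at most $2\mu+C\sqrt{H\ell/n}$.

Let $S$ consist of the remaining $m\ge n/2$ points, and fix an output $\pi$. Let $u$ be uniform on $[0,1]$, and define

$$Y(z,u)=\inf\{\lambda\in[0,1]:\varphi(\pi,\lambda,z)\le u\},\qquad\inf\emptyset=2 .$$

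Continuity and monotonicity in $\lambda$ give $\varphi(\pi,\lambda,z)=\Pr_u(Y(z,u)>\lambda)$ for $\lambda\in[0,1]$.

An empirical distribution function based on $m$ points has uniform error above $t$ with probability at most $2e^{-2mt^2}$ (Massart, 1990). Apply this to the variables $Y(z_i,u_i)$, and average over the $u_i$ by Jensen's inequality. This gives

$$\mathbb E\sup_{\lambda\in[0,1]}|F_S(\pi,\lambda)-F_P(\pi,\lambda)|\le C/\sqrt m .$$

Changing one point of $S$ changes the supremum by at most $1/m$. By the bounded differences inequality and Lemma 1, with probability at least $1-\delta/2$ all $\ell$ outputs satisfy

$$|\mathcal R_S(\pi)-\mathcal R_P(\pi)|\le C\sqrt{\log(2\ell/\delta)/n}.$$

For each output, run Algorithm 1 on $S$ with $G=0$, $\tau=0$ and a one-point model family whose loss is $l(\pi,\cdot)$. Such a family lies in a ball of arbitrarily small radius. By Lemma 3, $C\log(1/\mu)$ best responses give a value $U$ within $\mu$ of $\mathcal R_S(\pi)$. Selecting the output with the smallest $U$ proves the claim. □

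## D PROOFS IN SECTION 4

We use the following construction twice. By comparing volumes, the ball contains at least $(KB/2h)^d$ points at pairwise distance at least $2h/K$. Around such a point $v$, define the bump $b_v(\omega)=(h-K\|\omega-v\|_2)_+$. Different bumps are positive on disjoint sets. Hence any combination of them with coefficients in $[-1,1]$ is $K$-Lipschitz and takes values in $[-h,h]$.

### D.1 PROOF OF THEOREM 3(a)

Reducing optimization to the recovery of hidden signs is a classical method (Nemirovski & Yudin, 1983; Braun et al., 2017). The sign matrix below is of the type introduced by Kashin (1977).

*Proof.* Put

$$m=\Big\lfloor\Big(\frac{KB}{2048\mu}\Big)^{\frac{2d}{d+2}}\Big\rfloor\ge1,\qquad N=64m,\qquad h=\frac{KB\,m^{-1/d}}{256}.$$

Then $h/(4\sqrt m)\ge2\mu$.

*A sign matrix.* Let $\Xi$ be an $m\times N$ matrix of independent uniform signs, with columns $\Xi_j$. For a unit vector $x$, Khintchine's inequality gives $\mathbb E|\langle\Xi_j,x\rangle|\ge1/\sqrt3$. Symmetrization and the contraction principle then give

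$$\mathbb E\inf_{\|x\|_2=1}\frac1N\sum_j|\langle\Xi_j,x\rangle|\ge\frac1{\sqrt3}-2\sqrt{\frac mN}>\frac14 .$$

Fix a matrix for which the infimum is at least $1/4$. By comparing support functions, the set $\{\Xi y/N:y\in[-1,1]^N\}$ contains the Euclidean ball of radius $1/4$.

*The instances.* Since $(KB/2h)^d=128^dm\ge N2^d$, we can choose bumps $b_{j,u}$ indexed by $j\in[N]$ and $u\in\{\pm1\}^d$. Let $\mathcal Z=\{0\}\cup([m]\times[d])$, with distance $\epsilon$ between distinct points, and let $P=\delta_0$. For hidden signs $\sigma\in\{\pm1\}^{m\times d}$, set

$$\theta_{ia}=\sum_{j,u}\Xi_{ij}u_ab_{j,u},\qquad l(\omega,(i,a))=h+\sigma_{ia}\theta_{ia}(\omega),\qquad l(\omega,0)=0 .$$

The loss lies in $[0,2h]\subseteq[0,M]$. The Wasserstein ball contains every distribution, so $\mathcal R_P(\pi)=\max_zl(\pi,z)$.

For each $a$, choose $y^a\in[-1,1]^N$ with $(\Xi y^a/N)_i=-\sigma_{ia}/(4\sqrt m)$ for all $i$. Draw $j$ uniformly, then independent signs $u_a$ with means $y^a_j$, and play the center of $b_{j,u}$. This stochastic model has robust risk $h-h/(4\sqrt m)\le h-2\mu$.

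Consequently, $\mathcal E_P(\pi)\le\mu$ implies $\sigma_{ia}\mathbb E_\pi\theta_{ia}<0$ for all $(i,a)$. A given output is therefore successful for at most one $\sigma$.

*Counting outputs.* Let the oracle return the point mass at the first maximizer of $l(\pi,z)-\lambda c(0,z)$, in a fixed order on $\mathcal Z$. This is an exact best response. Fix the randomness of an algorithm that makes at most $t\le dm/8$ calls.

Let $\mathcal I$ be the set of nonzero points returned or inspected during a run, so that $|\mathcal I|\le t$. Each returned point is also the first maximizer within $\mathcal I\cup\{0\}$. The whole run can thus be reconstructed from $\mathcal I$ and the signs on $\mathcal I$. As $\sigma$ varies, the number of possible outputs is at most

$$\sum_{j\le t}\binom{dm}j2^j\le8^t(5/4)^{dm}\le1.63^{dm}.$$

For uniform $\sigma$ and $dm\ge8$, the success probability is at most $0.815^{dm}<1/2$. If $dm<8$, then $t=0$ and it is at most $2^{-dm}\le1/2$. Averaging over the randomness of the algorithm yields a single $\sigma$ on which it fails with probability at least $1/2$. Finally, $dm/8\ge2^{-26}d\,(KB/\mu)^{2d/(d+2)}$. □

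### D.2 PROOF OF THEOREM 3(b)

*Proof.* This is the standard hypercube argument of Assouad. Put $h=M/6$ and $m=\lfloor H/\log2\rfloor\ge1$. Since $(3KB/M)^d\ge e^H\ge2^m$, we can choose bumps $b_v$ indexed by $v\in\{\pm1\}^m$. Let $\mathcal Z=[m]\times\{\pm1\}$, and define

$$\theta_i=\sum_vv_ib_v,\qquad l(\omega,(i,s))=h-s\,\theta_i(\omega).$$

Put $\eta=\frac14\min\{1,\sqrt{m/n}\}$. For $\sigma\in\{\pm1\}^m$, let $P_\sigma$ make $i$ uniform with $\mathbb E[s\mid i]=\eta\sigma_i$. The smallest ordinary risk is $h-\eta h$, so the ordinary excess risk of $\pi$ is

$$\frac\eta m\sum_i\big(h-\sigma_i\,\mathbb E_\pi\theta_i\big).$$

If $\sigma$ and $\sigma'$ differ in one coordinate, then $\mathrm{KL}(P_\sigma^n\|P_{\sigma'}^n)\le3n\eta^2/m\le3/16$. By Pinsker's inequality, their total variation distance is at most $1/2$. For uniform $\sigma$, it follows that $\mathbb E[\sigma_i\mathbb E_{\hat\pi}\theta_i]\le h/2$. The expected ordinary excess risk is therefore at least $\eta h/2$.

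Give distinct points of $\mathcal Z$ the distance $4M\epsilon/(\eta h)$. The adversary can then move mass at most $\eta h/(4M)$, so $0\le\mathcal R_P-R_P\le\eta h/4$. Hence $\mathbb E\,\mathcal E_{P_\sigma}(\hat\pi)\ge\eta h/4$ for some $\sigma$. Since $m\ge H/2$, this is the claimed bound. □

### D.3 PROOF OF PROPOSITION 1

*Proof.* Let $\upsilon$ be the uniform distribution on $\Omega$. Let $\mathcal Z$ be the set of $K$-Lipschitz functions on $\Omega$ with $\upsilon$-mean zero, under the supremum distance. It is compact by the Arzelà–Ascoli theorem, and its diameter is at most $4KB$. Put $l(\omega,z)=2KB+z(\omega)$. With $\epsilon=4KB$, we have $\mathcal R_P(\pi)=\max_zl(\pi,z)$ for every $P$. In particular, $\mathcal R_P(\upsilon)=2KB$.

Suppose $\pi$ has at most $t$ atoms, and let $\varrho(\omega)$ be the distance from $\omega$ to its support. Balls of radius $B(2t)^{-1/d}$ around the atoms cover at most half the volume of $\Omega$, so $\mathbb E_\upsilon\varrho\ge\frac12B(2t)^{-1/d}$. The function $z=K(\mathbb E_\upsilon\varrho-\varrho)$ belongs to $\mathcal Z$, and $l(\pi,z)=2KB+K\,\mathbb E_\upsilon\varrho$. The claim follows. □
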